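# The Exact Long-Run Cost of Observing Every Item in Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Contents

1. Notations
2. Motivation
3. Problem Statement
4. Related Work
5. Backward-Sweep Algorithm
6. Analysis for the Backward-Sweep Algorithm
7. Bounding E[N]
8. Equal Exploration with Unknown Click Probabilities
9. Comparison with the Least-Observed-First Rule
10. Future Directions

## 1 Notations

- $L, K, T$: number of items, maximum length of an arm ($K\le L$), and budget of pulls
- $w_i$: click probability of item $i$, with $w_1\ge\dots\ge w_L$
- $W=\sum_i w_i$ and $\Delta_{i,j}=|w_i-w_j|$
- $N$: length of a round, that is, the number of pulls until every item has been observed
- $\eta$: smallest observation count among the items after $T$ pulls
- $F$: event that the reported set is not $\{1,\dots,K\}$
- $o_i(A)$: probability that item $i$ is observed when the list $A$ is shown
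- $d_i>0$: quota of observations for item $i$
- $D(S)=\sum_{i\in S}w_id_i$ and $Q(S)=\prod_{i\in S}(1-w_i)$
- $M(d)$: least number of pulls that meets the quotas in expectation (Section 3)
- $M^*=M(1,\dots,1)$
- $\Psi(s)$: sum of the $s$ smallest click probabilities, interpolated linearly on $[0,L]$

## 2 Motivation

In *Cascading Bandits in Fixed Budget Setting* (2025), Kalra, Patel and Peruru explore in rounds, each giving one observation of every item. They picture the items as a stick that breaks at every click, and also after $K$ items without a click. This determines $E[N]$ within a factor of 2, in terms of $W+L/K$.

That picture takes the order of the stick as given, although the learner is free to choose it. The choice matters. A click in the last position wastes nothing, while a click in the first position hides $K-1$ items. We therefore ask: **how few pulls can a round cost, and which arms achieve this?**

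We determine the long-run cost exactly, for equal and for unequal quotas. We also show that no single stick attains it in general.

## 3 Problem Statement

An arm is a list of at most $K$ distinct items. If exactly $K$ are required, pad the list at the end and ignore the extra feedback. A pull reveals independent Bernoulli outcomes up to and including the first click. So $o_i(A)$ is the product of $1-w_j$ over the items $j$ preceding $i$ in $A$, and is $0$ if $i\notin A$.

A *schedule* $\pi$ gives each arm a nonnegative real weight. Its *size* is $\sum_A\pi(A)$, and we write $o_i(\pi)=\sum_A\pi(A)o_i(A)$. Define $M(d)$ as the least size of a schedule with $o_i(\pi)\ge d_i$ for all $i$. A pull yields at most one click and at most $K$ observations, so $M^*\ge\max\{W,L/K\}$.

Schedules also bound adaptive algorithms. If $\pi(A)$ is the expected number of times an algorithm pulls $A$, then $o_i(\pi)$ is its expected number of observations of $i$. Hence every algorithm, even one that knows $w$, satisfies

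$$E[N]\ge M^*,\qquad E[\eta]\le T/M^*. \tag{1}$$

We prove three results.

1. **All quotas (Theorem 1).** For $0<w_i<1$, one sweep over the items decides whether $M\ge M(d)$, using $O(L^2)$ arithmetic operations. It also gives the form of an optimal schedule.
2. **One round (Theorem 2).** When $w$ is known, a rule with one queue per position has $E[N]\le M^*+1+2\sqrt W$. The order $\sqrt W$ cannot be improved in general.
3. **Many rounds (Theorem 3).** When $w$ is unknown, an algorithm reaches $\eta\ge T/M^*-7\sqrt{LKT\ln(3LT/\delta)}$ with probability at least $1-\delta$. Together with (1), this shows that $M^*$ is exactly the optimal long-run cost of a round.

## 4 Related Work

*Best Arm Identification for Cascading Bandits in the Fixed Confidence Setting* (Zhong, Cheung and Tan, ICML 2020) also shows the least observed items first. It bounds the observations per pull using the $K$ most attractive and the $K$ least attractive items. These two bounds can differ by a factor of $K$. Balagopalan et al. (arXiv:2602.03972) convert its guarantee to a fixed budget. Kveton, Szepesvári, Wen and Ashkan (ICML 2015) saw in experiments that showing less attractive items first can speed up learning.

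*Algorithms for Distributional and Adversarial Pipelined Filter Ordering Problems* (Condon, Deshpande, Hellerstein and Wu, ACM Transactions on Algorithms, 2009), which builds on Kodialam (IPCO 2001), is the closest earlier work. In our terms it treats lists containing every item, where the achievable click rates have a polymatroid description. Kletti, Renders and Loiseau (SIGIR 2022) describe the corresponding exposure polytope for fair ranking, again for complete rankings. Theorem 1 extends the feasibility test from $K=L$ to every $K$.

*A Cascade Model for Externalities in Sponsored Search* (Kempe and Mahdian, WINE 2008) maximizes a linear function of the $o_i(A)$ by dynamic programming, as do Aggarwal, Feldman, Muthukrishnan and Pál (WINE 2008). We use their rule for swapping adjacent items. With the ellipsoid method, such a program already computes $M(d)$ in polynomial time. Borodin, MacRury and Rakheja (arXiv:2004.14304) use the ellipsoid method in this way for matching with patience constraints. The usual compact relaxation loses a factor $1-1/e$ in the worst case (Epstein and Ma, arXiv:2210.04059). To our knowledge, Theorem 1 is the first exact combinatorial solution for general $K<L$.

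Building a schedule from the back recalls Lawler's scheduling rule (1973), and filling the shortest lists first recalls McNaughton's (1959). Section 8 uses standard optimism, with errors weighted by observation probabilities as in Wang and Chen (NeurIPS 2017).

## 5 Backward-Sweep Algorithm

If $M$ pulls meet the quotas exactly, then in expectation $M-D([L])$ of them end without a click. Since this number is known in advance, we build the lists from the back, starting with the most attractive item.

The list endings built so far have length $r$ or $r+1$, and are entered by $x$ and $y$ pulls respectively. A new item is attached to the shorter endings first. If too few pulls come this far to meet its quota, the item waits in a *pool* $H$.

**Algorithm** (input $w,d,M$):

Set $x=M-D([L])$, $y=0$, $r=0$, $H=\emptyset$. Reject if $x\le0$.

For $g$ from $1$ to $L$:

- Put $f=x+y$. For $R\subseteq H$ define
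$$\Phi(R)=Q(R)\,\big(f+w_gd_g+D(R)\big).$$
- Let $S$ be a minimizer of $\Phi$ of largest cardinality. Put $t=(\Phi(S)-f)/w_g$ and $q=(1-w_g)t$.
- If $q>f$, add $g$ to $H$.
- Otherwise remove $S$ from $H$ and *place the block* $G=S\cup\{g\}$, whose *pivot* is $g$. Update
$$(x,y,r)\leftarrow\begin{cases}\left(\dfrac{x-q}{Q(S)},\ \dfrac{y+t}{Q(S)},\ r+|S|\right)&\text{if }q<x,\\[3mm]\left(\dfrac{x}{Q(G)}+\dfrac{f-q}{Q(S)},\ \dfrac{q-x}{Q(G)},\ r+|S|+1\right)&\text{if }q\ge x.\end{cases}$$

After the loop, accept if $H=\emptyset$ and $r+\mathbf 1\{y>0\}\le K$. Otherwise reject.

**Theorem 1.** *Let $0<w_i<1$ and $d_i>0$ for all $i$, and let $M>0$. The sweep accepts if and only if $M\ge M(d)$, and it takes $O(L^2)$ arithmetic operations.*

*When it accepts, some schedule of size $M$ has $o_i=d_i$ for all $i$ and the following form. Every list contains all the non-pivot items. The blocks appear in the reverse of the order in which they were placed, so the pivots run from least to most attractive.*

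Bisection on $[\sum_i d_i/K,\ \sum_i d_i]$ then gives $M(d)$ to any precision.

**Examples**

Take $K=2$ and $w=(\frac34,\frac12,\frac14)$.

- For $d=(1,1,1)$ we have $M^*=\frac{11}6$, whereas $W+L/K=3$. No item enters the pool. The arms $(3,2),(3,1),(2,1)$ receive weights $\frac29,\frac79,\frac56$.
- For $d=(3,1,1)$ we have $M(d)=\frac72$. Item 1 waits in the pool and is placed with pivot 2. The arms $(1,2),(2,1),(3,1)$ receive weights $2,\frac12,1$.

To check optimality, take $c=(\frac23,\frac23,\frac12)$ in the first case and $c=(\frac67,\frac47,\frac5{14})$ in the second. Every arm has $\sum_i c_io_i(A)\le1$, and $\sum_i c_id_i$ equals the stated size.

## 6 Analysis for the Backward-Sweep Algorithm

### 6.1 The pool

Under either update, the new value of $x+y$ is

$$f'=\frac{f+w_gt}{Q(S)}=\frac{\Phi(S)}{Q(S)}=f+D(G). \tag{2}$$

We claim that throughout the sweep

$$Q(R)\,(f+D(R))>f\qquad\text{for every nonempty }R\subseteq H. \tag{3}$$

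Suppose first that $g$ joins the pool. The condition $q>f$ is equivalent to $(1-w_g)\Phi(S)>f$. For any subset $R$ of the old pool, the left side of (3) at $R\cup\{g\}$ is therefore $(1-w_g)\Phi(R)>f$.

Suppose next that a block is placed. For nonempty $R\subseteq H\setminus S$,

$$Q(R)(f'+D(R))=\frac{\Phi(S\cup R)}{Q(S)}>\frac{\Phi(S)}{Q(S)}=f'.$$

The inequality is strict because $S$ is a largest minimizer. This proves (3).

It follows from (3) that $\Phi(S)>f$, so $t$ and $q$ are positive. The updates then preserve $x>0$ and $y\ge0$.

### 6.2 Running time

Let $S$ be any minimizer of $\Phi$, and put $B=f+w_gd_g+D(S)$.

- For $i\in S$, the inequality $\Phi(S\setminus\{i\})\ge\Phi(S)$ simplifies to $d_i\le B$.
- For $i\in H\setminus S$, the inequality $\Phi(S\cup\{i\})\ge\Phi(S)$ simplifies to $(1-w_i)d_i\ge B$, so $d_i>B$.

Every minimizer is thus an initial segment of $H$ in increasing order of quota. After sorting the quotas once, each step scans these segments in $O(L)$ operations.

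### 6.3 Upper bound on $M(d)$

We use a theorem of Edmonds (1970) and Shapley (1971). Let $h$ be supermodular on the subsets of $G$, with $h(\emptyset)=0$. The *marginal vector* of an ordering of $G$ is the vector whose sum over each final segment $R$ of the ordering equals $h(R)$. The theorem says that any vector $p$ with $\sum_{i\in R}p_i\ge h(R)$ for all $R$, with equality at $R=G$, is a convex combination of marginal vectors.

We maintain nonnegative weights $\nu$ on lists of placed items, with no limit on length, such that:

- lists of length $r$ have total weight $x$, lists of length $r+1$ have total weight $y$, and no others have weight;
- $o_i(\nu)=d_i$ for every placed item $i$.

Initially $\nu$ gives weight $x$ to the empty list.

When the block $G=S\cup\{g\}$ is placed, split $\nu=\nu^1+\nu^0$, where $\nu^1$ has total weight $q$ and is taken from the shorter lists first. For an ordering $\sigma$ of $G$, do the following:

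- prepend $\sigma$ to each list of $\nu^1$, and divide its weight by $Q(G)$;
- prepend $\sigma$ with $g$ deleted to each list of $\nu^0$, and divide its weight by $Q(S)$.

The divisions leave the observations of older items unchanged. The resulting lengths and total weights are those in the algorithm's update, whatever $\sigma$ is.

The expected number of clicks on a final segment $R$ of $\sigma$ is the weight entering $R$ minus the weight leaving it. This equals

$$h(R)=\frac q{Q(R)}+\frac{f-q}{Q(R\setminus\{g\})}-f=f\prod_{i\in R}\beta_i-f,$$

where $\beta_i=1/(1-w_i)$ for $i\in S$ and $\beta_g=\Phi(S)/f$. All the $\beta_i$ exceed 1, so $h$ is supermodular. The vector of expected clicks under $\sigma$ is its marginal vector.

We now check that $D(R)\ge h(R)$ for all $R\subseteq G$. If $g\notin R$, this follows from (3). If $g\in R$, then

$$f+D(R)=\frac{\Phi(R\setminus\{g\})}{Q(R\setminus\{g\})}\ge\frac{\Phi(S)}{Q(R\setminus\{g\})}=f+h(R),$$

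with equality at $R=G$. Hence some mixture of orderings gives each $i\in G$ exactly $w_id_i$ expected clicks, and so exactly $d_i$ expected observations. This mixture is the new $\nu$.

If the final pool is empty, every item has been placed, and (2) shows that $\nu$ has size $M$. If the sweep accepts, its lists also have length at most $K$. So $M(d)\le M$, and $\nu$ has the stated form.

### 6.4 Tightness

We show that rejection implies $M<M(d)$.

A pull produces a click in a set $R$ with probability at most $1-Q(R)$. So $M\ge M(d)$ requires

$$D(R)\le M(1-Q(R))\qquad\text{for all }R. \tag{4}$$

Rejection at the start violates (4) at $R=[L]$. If the final pool $H$ is nonempty, then (2) gives $f+D(H)=M$. Now (3) reads $Q(H)M>M-D(H)$, which violates (4) at $R=H$.

In the remaining case all items are placed, and either $r>K$, or $r=K$ and $y>0$. We construct prices $c_i>0$ under which each list of $\nu$ is the most valuable list of its length. The *value* of a list is $v(A)=\sum_i c_io_i(A)$. Writing concatenation as juxtaposition, we have

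$$\gamma-v(iA)=(1-w_i)(\gamma-v(A))\qquad\text{if }c_i=\gamma w_i, \tag{5}$$

$$v(ijA)-v(jiA)=w_iw_j\left(\frac{c_i}{w_i}-\frac{c_j}{w_j}\right). \tag{6}$$

**Lemma 1.** *After each block, there are prices on the placed items and a function $V(n)=\gamma-a(1-\omega)^n$, where $a>0$ and $\omega$ is the click probability of the latest pivot, such that:*

1. *$0<c_i/w_i\le\gamma$ for every placed item;*
2. *$v(A)\le V(|A|)$ for every list $A$ of placed items;*
3. *$v(A)=V(|A|)$ whenever $\nu(A)>0$.*

**Proof.** Before any block is placed, the three properties hold with $\gamma=a=1$ and $\omega=w_1$. Suppose they hold now, with $\nu$ supported on lengths $r$ and $r+1$. Let $G=S\cup\{g\}$ be the next block, and put $\omega'=w_g\le\omega$.

*Refitting the curve.* Put $\epsilon=V(r+1)-V(r)>0$. Let $\tilde V(n)=\gamma'-\tilde a(1-\omega')^n$ be the function of this form that agrees with $V$ at $r$ and $r+1$. Then $\tilde a>0$, and

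$$\gamma'=V(r)+\epsilon/\omega'\ \ge\ V(r)+\epsilon/\omega=\gamma.$$

From $n$ to $n+1$, the increments of $V$ and $\tilde V$ are $\epsilon(1-\omega)^{n-r}$ and $\epsilon(1-\omega')^{n-r}$. The second is at least the first for $n\ge r$, and at most the first for $n<r$. Hence $\tilde V\ge V$ at every integer, and properties 2 and 3 remain true with $\tilde V$ in place of $V$.

*Pricing the block.* Set $c_i=\gamma'w_i$ for $i\in G$. Property 1 then holds with $\gamma'$. By (6), moving the items of $G$ ahead of all older items never lowers the value of a list. So it suffices to consider lists $RA$, where $R$ consists of items of $G$ and $A$ of older items.

Define
$$\lambda(R)=\prod_{i\in R}\frac{1-w_i}{1-\omega'}.$$
The items of $S$ were swept before $g$, so every factor is at most 1, and the pivot's factor equals 1. Thus $\lambda(R)\ge\lambda(S)$, with equality when $R\supseteq S$. By (5),

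$$\gamma'-v(RA)=Q(R)(\gamma'-v(A))\ge\tilde a\lambda(R)(1-\omega')^{|RA|}\ge\tilde a\lambda(S)(1-\omega')^{|RA|}.$$

Both inequalities are equalities when $A$ has positive weight in the old $\nu$ and $R\supseteq S$. Every list in the new $\nu$ has this form. The parameters $\gamma'$, $\tilde a\lambda(S)$ and $\omega'$ complete the induction. ∎

The final $V$ is strictly increasing, and $V(K)\ge V(0)\ge0$. Using property 3 and $x+y=M$, we get

$$\sum_i c_id_i=xV(r)+yV(r+1)>MV(K).$$

By property 2, every schedule of size at most $M$ has $\sum_i c_io_i(\pi)\le MV(K)$. It therefore misses some quota. This proves Theorem 1. ∎

## 7 Bounding E[N]

From here on all quotas equal 1, and $w_i\in[0,1]$ is allowed.

### 7.1 A recursion for $M^*$

For $M\ge W$, define

$$s_0=0,\qquad s_{k+1}=\min\{L,\ s_k+M-\Psi(s_k)\}.$$

The map $s\mapsto s-\Psi(s)$ is nondecreasing, so each $s_k$ is continuous and nondecreasing in $M$. Let $M_0$ be the least $M\ge W$ for which $s_K=L$.

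**Lemma 2.** *$M_0\le M^*\le\max\{M_0,\ W+1-w_1\}$. In particular, $M^*=M_0$ whenever $M_0\ge W+1-w_1$, and $M^*\le M_0+1$ always.*

**Proof.** Take an optimal schedule $\pi$. Count only the fraction $1/o_i(\pi)$ of the observations of item $i$, so that each item is counted once in total. Let $z_k$ be the counted observations in the first $k$ positions.

These observations produce at least $\Psi(z_k)$ expected clicks, and each click ends a pull. Hence $z_{k+1}\le z_k+M^*-\Psi(z_k)$. By induction, $z_k\le s_k$ at $M=M^*$. Since $z_K=L$, we get $M_0\le M^*$.

For the other inequality, put $M=\max\{M_0,W+1-w_1\}$ and start with the empty list at weight $M$. Call $\pi(A)Q(A)$ the *surviving weight* of a list $A$. Take the items from least to most attractive. Append each to lists of total surviving weight 1, shortest lists first, splitting weights as needed. This is possible because the total surviving weight before each step is at least $M-(W-w_1)\ge1$.

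The lengths of the surviving lists always differ by at most one. So the positions are filled one after another, in increasing order of $w_i$. Once the first $k$ positions are full and hold $s_k$ observations, position $k+1$ has room for $M-\Psi(s_k)$. Thus $s_K=L$ means that $K$ positions suffice. ∎

### 7.2 Cutting the stick into $K$ queues

**Algorithm** (known $w$):

- Rank the items from least to most attractive.
- Set $n_0=0$ and $n_{k+1}=\min\{L,\ n_k+\lceil M_0-\Psi(n_k)\rceil\}$.
- Put the items of ranks $n_{k-1}+1,\dots,n_k$ in queue $k$, for $k=1,\dots,K$.
- At each pull, show the heads of the nonempty queues in queue order. Remove the items that were observed.

Induction gives $n_k\ge s_k$ at $M=M_0$, so every item lies in a queue.

**Theorem 2.** *For every $w\in[0,1]^L$ and $\epsilon>0$, this rule satisfies*

$$M^*\le E[N]\le M^*+1+2\sqrt W,\qquad P(N\ge M^*+1+\epsilon)\le\exp\left(-\frac{\epsilon^2}{2W+2\epsilon/3}\right).$$

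**Proof.** Each item is observed exactly once, so we may draw the $L$ independent outcomes in advance. Let $C_j$ be the number of clicks among the $j$ least attractive items.

Choose a queue $k$ that is nonempty just before the last pull. Every pull either observes an item of queue $k$ or ends with a click in an earlier queue. Therefore

$$N\le n_k-n_{k-1}+C_{n_{k-1}}\le M_0+1+\max_{0\le j\le L}\big(C_j-\Psi(j)\big).$$

The process $C_j-\Psi(j)$ has independent centered increments bounded by 1, with total variance at most $W$. Since $M_0\le M^*$, Doob's $L^2$ inequality gives the upper bound on the mean. The maximal form of Bernstein's inequality gives the tail bound. The lower bound is (1). ∎

### 7.3 Tightness

For integers $m,b\ge2$, take $K=m^2b$ and $L=mK$. Give $mb$ items click probability $1/b$, and call the rest *null*, with click probability 0. Then $W=m$.

Consider the arm made of $K-mb$ uniformly chosen null items, followed by all $mb$ other items in random order. In $m+1$ pulls, the expected number of observations is

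- $(m+1)(K-mb)/(m(K-b))=1$ for each null item;
- at least $(m+1)(1-e^{-m})/m\ge1$ for each other item.

Hence $M^*\le m+1$.

**The term $\sqrt W$ is necessary.** Take $b=2$, and let $C\sim\mathrm{Bin}(2m,\frac12)$ count the items whose first observation is a click. Every algorithm has $N\ge\max\{m,C\}$. Since $E|C-m|=m\binom{2m}m4^{-m}\ge\sqrt m/2$,

$$E[N]\ge m+\tfrac14\sqrt m\ge M^*-1+\tfrac14\sqrt W.$$

**One stick is not enough.** Fix any order of the items, and always show the first $K$ unobserved ones. Cut the order into $m$ windows of length $K$, and let window $j$ contain $b_j$ non-null items.

Every click ends a pull. Every window without a click also contains the end of a pull, namely the pull that observes its first item. By convexity,

$$E[N]\ge m+\sum_{j=1}^m(1-1/b)^{b_j}\ge m\left(1+(1-1/b)^b\right).$$

As $m,b\to\infty$, even the best order costs at least $(1+1/e-o(1))M^*$, while the queues cost $(1+o(1))M^*$. The same count applies to each round when the order is repeated cyclically. The constant $1+1/e$ also arises for fixed assignments in stochastic extensible bin packing (Sagnol, Schmidt genannt Waldschmidt and Tesch, WAOA 2018).

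## 8 Equal Exploration with Unknown Click Probabilities

### 8.1 Algorithm

Fix $T\ge2$ and $\delta\in(0,1)$, and put $\ell=\ln(3LT/\delta)$. In this section, $n_i$ and $\hat w_i$ are the current observation count and empirical mean of item $i$. Smaller click probabilities give more observations, so optimism calls for lower confidence bounds.

For each of the $T$ pulls:

- Set $u_i=\max\{1/T,\ \hat w_i-\sqrt{\ell/(2n_i)}\}$, with $u_i=1/T$ if $n_i=0$.
- Take a smallest schedule for unit quotas under $u$. Theorem 1 describes it, since $0<u_i<1$.
- Pull an arm drawn with probability proportional to its weight.

Finally, report the $K$ items with the most clicks in their first $\eta$ observations.

**Theorem 3.** *Let $w\in[0,1]^L$ and $\eta_0=T/M^*-7\sqrt{LKT\ell}$. Then $P(\eta<\eta_0)\le\delta$. If also $K<L$, $w_K>w_{K+1}$ and $\eta_0>0$, then*

$$P(F)\le\delta+\sum_{i\le K<j}e^{-\eta_0\Delta_{i,j}^2}.$$

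### 8.2 Good event

Draw independent outcomes $X_{i,1},X_{i,2},\dots$ in advance, where $X_{i,n}$ is the result of the $n$-th observation of item $i$. The *good event* is that, for all $i$ and all $n\le T$, the mean of the first $n$ outcomes is within $\sqrt{\ell/(2n)}$ of $w_i$. By Hoeffding's inequality, it fails with probability at most $2LTe^{-\ell}$.

On the good event, at every pull,

$$u_i\le w_i+1/T,\qquad w_i-u_i\le e_i:=\min\{1,\sqrt{2\ell/n_i}\},$$

where $e_i=1$ if $n_i=0$.

### 8.3 Computing $P(\eta<\eta_0)$

We may assume $T\ge L$, since otherwise $\eta_0<0$. Let a superscript indicate the click probabilities in use. Telescoping the product that defines $o_i$ gives, for all $u,w\in[0,1]^L$,

$$o_i^u(A)-o_i^w(A)\le\sum_j o_j^w(A)\,(w_j-u_j)_+. \tag{7}$$

Apply (7), with $u$ and $w$ exchanged, to the optimal arm distribution for $w$. On the good event, this distribution observes every item with probability at least $1/M^*-K/T$ under $u$. The distribution $p$ chosen by the algorithm is optimal for $u$, so it does at least as well. Applying (7) to $p$ now gives

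$$o_i^w(p)+\sum_j e_j\,o_j^w(p)\ge 1/M^*-K/T. \tag{8}$$

Let $Y_j$ indicate that item $j$ is observed in the current pull. The left side of (8) is the conditional mean of $Y_i+\sum_je_jY_j$, which lies in $[0,K+1]$. By the Azuma–Hoeffding inequality, outside an event of probability $Le^{-\ell}$ the following holds for every $i$: the sum of these variables over all pulls is at least the sum of their conditional means minus $(K+1)\sqrt{T\ell/2}$.

The final counts sum to at most $KT$. So on every sample path,

$$\sum_{\text{pulls}}\sum_j e_jY_j\le\sum_j\left(1+2\sqrt{2\ell n_j}\right)\le L+2\sqrt{2LKT\ell}.$$

Thus, with probability at least $1-3LTe^{-\ell}=1-\delta$, every final count satisfies

$$n_i\ge \frac T{M^*}-K-L-3\sqrt{2LKT\ell}\ge\eta_0.$$

The last step uses $K+L\le2\sqrt{LKT\ell}$.

### 8.4 Inter-dependence

The source leaves open whether concentration bounds remain valid after conditioning on $\eta$, which depends on the outcomes. A standard maximal inequality removes the need to condition.

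Fix $i\le K<j$ and put $\Delta=\Delta_{i,j}$. By Hoeffding's lemma,

$$Z_n=\exp\Big(2\Delta\sum_{s\le n}(X_{j,s}-X_{i,s})+n\Delta^2\Big)$$

is a nonnegative supermartingale with $Z_0=1$. If $\eta\ge\eta_0$ and $j$ is ranked above $i$, then $\sup_n Z_n\ge e^{\eta_0\Delta^2}$. By Ville's inequality, this has probability at most $e^{-\eta_0\Delta^2}$. A union bound over the pairs proves Theorem 3. ∎

## 9 Comparison with the Least-Observed-First Rule

The source shows the least observed items and leaves ties unspecified. Suppose it lists them by observation count and breaks ties by index. It then moves cyclically along one stick.

Each pull contains either a click or $K$ observations without a click. So the long-run cost of a round under this rule is at most

$$W+\frac{L-W}K\le\left(2-\frac1K\right)M^*.$$

This factor is attained. Take $K$ items with $w_i=1$, followed by $K(K-1)$ items with $w_i=0$. The cyclic rule spends $2K-1$ pulls per round. Placing one attractive item at the end of each arm gives $M^*=K$. The rule is therefore optimal for equal exploration in ordinary bandits ($K=1$), but it can lose almost half its observations when $K$ is large.

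For identification, fix $L$, $K$ and $\delta$, and let $\Delta=w_K-w_{K+1}$ tend to 0. By Theorem 3, a budget of

$$T=(1+o(1))\,\frac{M^*}{\Delta^2}\ln\frac{K(L-K)}\delta$$

gives $P(F)\le2\delta$. The source's pairwise error exponent, at the parameter it chooses, is $T\Delta^2/(8(W+L/K))$. Ours is $(1-o(1))T\Delta^2/M^*$, with $M^*\le W+L/K$.

Our optimality claim concerns the number of observations collected. Equal exploration need not minimize the failure probability among all identification algorithms.

## 10 Future Directions

**Beyond this work**

### 10.1 Learning the quotas

Theorem 1 gives the cost of any allocation of observations. Combining it with quotas learned from the gaps could lead to identification algorithms with optimal constants.

**Within this work**

### 10.2 The best single stick

By Sections 7.3 and 9, the worst-case ratio between the long-run cost of the best cyclic order and $M^*$ lies in $[1+1/e,\ 2]$. We have not determined its value.

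### 10.3 The best single round

Theorem 2 determines the optimal $E[N]$ for one isolated round up to an additive $1+2\sqrt W$. We do not know whether an exactly optimal rule for one round can be computed in polynomial time.
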